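# Feedback Alignment Trains ReLU Networks of Optimal Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback alignment replaces the transposed weights of backpropagation by fixed random matrices. For nonlinear networks and general data, its known convergence guarantee requires more than $m^4$ neurons for $m$ examples. At that width the output layer can fit the data by itself.

We prove that random feedback also trains the hidden layers. For $m$ random points in dimension $n$ with arbitrary labels, it drives the loss of a ReLU network with $O(m/n+\log m)$ neurons to zero. This is optimal up to a constant factor when $m\ge n\log m$. The result uses an initialization with duplicated neurons. It extends to any depth and any number of outputs if duplicates receive opposite feedback. For fully independent initialization we prove two weaker guarantees, both with polynomially fewer neurons than examples.

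## 1 Introduction

Backpropagation sends the error down a network through the transposes of the forward weights. No known mechanism lets a biological neuron read these weights. Lillicrap et al. [LCTA16] discovered that networks still learn when the transposes are replaced by fixed random matrices. Their algorithm, *feedback alignment* (FA), does not follow the gradient of the loss. Explaining its success on nonlinear networks has been a problem ever since.

There is one cheap way for FA to succeed. The last layer receives its true gradient. If the network has more neurons than there are examples, this layer can fit the data, and it suffices that the other updates do no harm. In a narrower network the random feedback has to teach the hidden layers. We ask whether it does, and how narrow the network can be.

### 1.1 Set-up

We consider fully connected ReLU networks without biases. The $m$ examples are drawn uniformly from the unit sphere in $\mathbb R^n$, where $n\le m\le n^{O(1)}$. Unless stated otherwise, there is one output and one hidden layer of $S$ neurons.

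If $S<m$, the label vectors that the output layer can fit on its own form a set of measure zero. If $S(n+1)<m$, the same holds for the whole network. The widths of interest therefore lie between roughly $m/n$ and $m$.

### 1.2 Previous work

For linear networks, convergence was proved in [LCTA16] with one hidden layer. It was proved in [BSL18, GMG21] for deeper networks with special shapes or initializations.

The closest result to ours is due to Song, Xu and Lafferty [SXL21]. They prove convergence for one hidden layer with a smooth bounded activation when $S\ge\Omega(m^4\log S)$. Their proof uses the kernel of the output layer and treats the random feedback as a perturbation. They also show that at such widths the forward weights do not align with the feedback. They leave open multilayer networks, as well as alignment in nonlinear ones.

Robertson and Koyejo [RK24] found a conservation law for FA. They deduce convergence for leaky ReLU networks on orthogonally separable or nearly orthogonal data, provided the output weights are initially equal to the feedback weights.

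None of these results covers networks with $S<m$ on data that a linear model cannot fit. For backpropagation, memorization with $\widetilde O(m/n)$ neurons is known when neurons are duplicated at initialization [Dan20]; see also [MZ22]. Guarantees for backpropagation from independent initialization, such as [OS20, Raz22], ask for more neurons.

### 1.3 Our contributions

**Theorem (informal).** *The following statements hold with probability $1-o(1)$.*

1. *Let $S\ge C(m/n+\log m)$, and let the hidden neurons start in identical pairs with large Gaussian weights. Then FA drives the quadratic loss to zero for all bounded labels.*
2. *The same holds at every depth if paired neurons receive opposite feedback. The hidden layers after the first need only logarithmic width. With $q$ outputs, all widths are multiplied by $q$.*
3. *With independent standard initialization and a Lipschitz loss, FA reaches average loss $o(1)$ as soon as $S\ge\widetilde\omega((m/n)^2)$.*
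4. *With independent initialization, random labels, $S\ge m^{5/6+\varepsilon}$, $n\ge m^{1-c}$ and a slow output layer, the FA flow converges to zero quadratic loss. The output weights become almost parallel to the feedback.*

Thus the width needed by FA drops from $m^4$ to within a constant factor of the parameter-counting bound, up to the additive $\log m$. In part 2 the upper layers together may have far fewer than $m$ parameters. The first layer must then learn from an error signal that has passed through all the random matrices.

Linearizing around the initialization cannot give these results. For example, if the output weights start at zero, the initial kernel has rank at most $S<m$. We use three ingredients instead.

- FA decreases the distance to a suitable network whose upper weights *equal the feedback weights* (Lemma 5). The underlying cancellation is the one behind the conservation law of [RK24]. We combine it with a comparison argument in the style of [JT20].
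- Activation changes are counted using norm bounds for all submatrices of the data, a technique from [Raz22].
- When $m\gg S$, the weights travel far enough that they could switch off every neuron on some example. For part 4 we exclude this by following a reference trajectory that is a mixture of smoothed copies of the labels.

### 1.4 Related research

**Wide limits.** FA and its direct variant [Nøk16] have been studied at infinite width [BF22] and in the limit of infinite input dimension [RDOG21]. The latter paper describes a phase of alignment followed by a phase of memorization.

**Duplicated neurons.** This device is common in the study of lazy training [COB19, Dan20]. There the two copies get opposite output weights. In part 1 we need no such coordination, either of the output weights or of the feedback.

## 2 Preliminaries and the main results

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute value of an entry. The entrywise product is $\circ$, and $\mathbf 1$ is the all-ones vector. Row $\nu$ of a matrix $V$ is $V_\nu$, and $V^I$ is the submatrix with columns in $I$. We put $t^\pm=\max(\pm t,0)$, $\sigma(t)=t^+$ and $\sigma'(0)=0$.

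Throughout, $n\to\infty$ and $n\le m\le n^{C_0}$ for a fixed $C_0$. Constants may depend on $C_0$, and $C$ is a sufficiently large one. A tilde, as in $\widetilde O$, hides powers of $\log m$. The relations $u\le\widetilde o(u')$ and $u'\ge\widetilde\omega(u)$ mean that $u'/u$ outgrows every power of $\log m$.

### 2.2 Useful facts

**Schur's theorem.** If $M,N\succeq0$, then $M\circ N\succeq0$ and $\|M\circ N\|\le\max_jM_{jj}\cdot\|N\|$.

**Matrix Chernoff bound** [Tro12, Theorem 1.1]. Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\rho$. Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\mathbf EY$. Then
$$\mathbf P[\lambda_{\min}(Y)\le\mu_-/2]\le de^{-\mu_-/(8\rho)},\qquad \mathbf P[\|Y\|\ge t]\le d(e\mu_+/t)^{t/\rho}\quad(t\ge e\mu_+).$$

**Rademacher series** [Tro12, Theorem 1.5]. Let $Y$ be a sum of fixed $d_1\times d_2$ matrices with independent uniform signs. Put $s^2=\max(\|\mathbf EYY^\top\|,\|\mathbf EY^\top Y\|)$. Then $\mathbf P[\|Y\|\ge t]\le(d_1+d_2)e^{-t^2/(2s^2)}$.

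**Matroid partition** [Edm65]. A finite family of vectors splits into $n$ linearly independent subfamilies if and only if every subfamily $I$ satisfies $|I|\le n\cdot\operatorname{rank}(I)$.

### 2.3 The model

A network of depth $L$ computes
$$h_0=x,\qquad h_l=\sigma(W^{(l)}h_{l-1})\quad(1\le l<L),\qquad f(x)=W^{(L)}h_{L-1}.$$
FA uses fixed matrices $B^{(2)},\dots,B^{(L)}$ of the same shapes as $W^{(2)},\dots,W^{(L)}$. Let $g_j$ be the derivative of the loss with respect to the output on $x_j$. For the quadratic loss this is the error $e_j=f(x_j)-y_j$. For each example set
$$\delta_L=g_j,\qquad \delta_l=\sigma'(W^{(l)}h_{l-1})\circ\big(B^{(l+1)\top}\delta_{l+1}\big).$$
One step subtracts from $W^{(l)}$ the sum of $\delta_lh_{l-1}^\top$ over all examples, multiplied by a learning rate.

For $L=2$ and one output we write $W=W^{(1)}$, $z=W^{(2)\top}$ and $b=B^{(2)\top}$. Let $X\in\mathbb R^{n\times m}$ have columns $x_j$. Put
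$$F=\sigma(WX),\qquad A=\sigma'(WX),\qquad f=F^\top z.$$
Define the linear map $J:\mathbb R^{S\times n}\to\mathbb R^m$ by $JV=(A\circ VX)^\top b$. Its adjoint is $(J^\top p)_\nu=b_\nu\sum_jA_{\nu j}p_jx_j^\top$. The algorithm becomes
$$W_{\tau+1}=W_\tau-\eta_wJ_\tau^\top g_\tau,\qquad z_{\tau+1}=z_\tau-\eta_zF_\tau g_\tau. \tag{1}$$
We always have $\|b\|=1$, and hence $\|J\|\le\|X\|$. Homogeneity of $\sigma$ gives
$$JW=F^\top b. \tag{2}$$

The *FA flow* with rate ratio $\gamma$ is $\dot W=-J^\top e$, $\dot z=-\gamma Fe$. A solution is an absolutely continuous path satisfying these equations almost everywhere. Here $A_{\nu j}$ may take any value in $[0,1]$ when $(WX)_{\nu j}=0$.

### 2.4 Data, initialization and the main results

The points $x_j$ are independent and uniform on the unit sphere. In Theorems 1, 3 and 4, the feedback $b$ is uniform in $\{\pm S^{-1/2}\}^S$ and independent of everything else. **Each theorem holds with probability $1-o(1)$.**

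**Theorem 1.** *Let $S\ge C(m/n+\log m)$ be even. Let $W_0=RG$, where $G$ consists of $S/2$ independent standard Gaussian rows, each taken twice. There is $R_0$ such that for every $R\ge R_0$ and every sufficiently small $\eta=\eta_w=\eta_z$ the following holds. For all $y,z_0$ with $\|y\|\le\sqrt m$ and $\|z_0\|\le2$, FA with the quadratic loss satisfies $\sum_\tau\|e_\tau\|^2<\infty$.*

*If $S\ge C(m/n)\log m$, then $R_0\le\operatorname{poly}(m,S)$, it suffices that $\eta\le1/\operatorname{poly}(m,S,R)$, and $\sum_\tau\|e_\tau\|^2\le O(nS/\eta)$.*

For deeper networks with $q$ outputs, let hidden layer $l$ have $2k_l$ neurons. Put $k_0=n$ and $k_L=q$, and take independent standard Gaussian $k_l\times k_{l-1}$ matrices $G_l,C_l$. The *twin initialization* is
$$W^{(1)}=\frac R{\sqrt2}\begin{pmatrix}G_1\\G_1\end{pmatrix},\qquad W^{(l)}=\frac R2\begin{pmatrix}G_l&G_l\\G_l&G_l\end{pmatrix},\qquad B^{(l)}=\frac12\begin{pmatrix}C_l&-C_l\\-C_l&C_l\end{pmatrix}$$
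for $1<l<L$, together with $B^{(L)}=\frac1{\sqrt2}(C_L,\,-C_L)$ and any $W^{(L)}$ with $\|W^{(L)}\|_F\le2$.

**Theorem 2.** *Let $L\ge2$ and $q\ge1$ be arbitrary. Suppose that $k_l\ge Cq\log(mqL)$ for $1\le l<L$, and that $k_1\ge Cqm/n$. Train all layers from the twin initialization by FA with the quadratic loss and a common rate $\eta$. If $R$ is sufficiently large and $\eta$ is then sufficiently small, the loss tends to zero for all labels with $\|y\|_F\le\sqrt m$.*

In the remaining two theorems, the entries of $W_0$ are independent standard Gaussians.

**Theorem 3.** *Let $S\le m\le\widetilde o(n\sqrt S)$, and put $\varepsilon_0=S^{-1/6}+m/(n\sqrt S)$. Let $0<\eta_w,\eta_z\le m^{-3}$ and $\eta_z\ge\eta_w/m$. Take any $y,z_0$ with $\|y\|\le\sqrt m$ and $\|z_0\|\le2$, and any convex 1-Lipschitz losses $\ell_j\ge0$ with $\ell_j(y_j)=0$. Then for some $T\le1/(\eta_w\varepsilon_0)$,*
$$\frac1{Tm}\sum_{\tau<T}\sum_j\ell_j\big((f_\tau)_j\big)\le\widetilde O(\varepsilon_0)=o(1).$$

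**Theorem 4.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds. Let $m^{5/6+\varepsilon}\le S\le m$ and $n\ge m^{1-c}$. Let $y$ be uniform in $\{\pm1\}^m$ and independent of everything else, and let $z_0=0$ and $\gamma=m^{-5/4}$. Then every solution of the FA flow converges exponentially fast to a network with zero loss. For all $t\ge m^{1/12}$, the angle between $z_t$ and $b$ is at most $m^{-1/13}$.*

**Remark.** Theorem 3 covers the hinge, absolute and Huber losses, with any choice of subgradients. Its range of rates includes the scaling of [SXL21], which corresponds to $\eta_z=\eta_w/S$. It also includes LeCun's scaling, which corresponds to $\eta_z=\eta_w/n$. In Theorems 1–3 the labels and the initial output weights may depend on all the random choices. For instance, $z_0=-b$ is allowed.

## 3 Proof of the main results

As in [Raz22], we first list the properties of the random objects that we need, and then argue deterministically. Put
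$$H_\nu=\operatorname{diag}((A_0)_\nu)\,X^\top X\operatorname{diag}((A_0)_\nu),\qquad H=J_0J_0^\top=\frac1S\sum_\nu H_\nu,\qquad v=F_0^\top b.$$
Note that $H$ does not depend on $b$.

### 3.1 Quasirandom properties

The following hold with probability $1-o(1)$. They are proved in Appendices A–C.

#### 3.1.1 Properties of data

For all $j\ne j'$ and all $I\subseteq[m]$,
$$|\langle x_j,x_{j'}\rangle|\le\widetilde O(n^{-1/2}),\qquad \|X\|^2\le O(m/n),\qquad \|X^I\|\le\widetilde O\big(1+\sqrt{|I|/n}\big). \tag{3}$$

#### 3.1.2 Properties of the kernel

There is a constant $\lambda>0$ with the following property. Let $\Gamma$ be a fixed set of $k$ first-layer neurons whose rows are independent. Then
$$k\ge C(m/n+\log m)\ \Longrightarrow\ \sum_{\nu\in\Gamma}H_\nu\text{ is nonsingular}, \tag{4}$$
$$k\ge C(m/n)\log m\ \Longrightarrow\ \sum_{\nu\in\Gamma}H_\nu\succeq\tfrac\lambda2k\,I. \tag{5}$$
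Given (3), property (4) fails with probability only $e^{-\Omega(k)}$.

#### 3.1.3 Properties of independent initialization

Assume the setting of Theorem 3 or 4, and let $\mu=1/\sqrt{2\pi}$. For all $\nu$, $j$ and $\rho\ge0$,
$$|\{j':|(W_0X)_{\nu j'}|\le\rho\}|\le\widetilde O(m\rho+1),\qquad |\{\nu':|(W_0X)_{\nu'j}|\le\rho\}|\le\widetilde O(S\rho+1). \tag{6}$$
Moreover,
$$\|W_0X\|_\infty,\ \|v\|_\infty,\ |\langle b,\mathbf 1\rangle|\le\widetilde O(1),\qquad \|F_0-\mu\mathbf 1\mathbf 1^\top\|\le O(\|X\|\sqrt m). \tag{7}$$

#### 3.1.4 Properties of random labels

In the setting of Theorem 4, we write $u\lesssim u'$ for $u\le m^{O(c)}u'$, where the constant in the exponent is absolute. Thus $\|X\|\lesssim1$ and $\log m\lesssim1$. Put
$$\Lambda=m^{1/12},\qquad P=I-bb^\top,\qquad \Pi=I-\tfrac1m\mathbf 1\mathbf 1^\top,\qquad E_s=\exp(-s\Pi H\Pi)\,\Pi.$$
Then $\|\Pi y\|\ge\sqrt m-\widetilde O(1)$. For every $s\in[0,m]$ and both $\xi\in\{E_sy,\ \Lambda^{-1}E_sv\}$,
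$$\|(J_0^\top\xi)X\|_\infty\lesssim S^{-1/2},\qquad \big\|P\big(A_0\circ(J_0^\top\xi)X\big)\big\|\lesssim\Lambda. \tag{8}$$

### 3.2 Deterministic part

#### 3.2.1 The potential

**Lemma 5.** *For $a\in(0,1]^S$ and $W^*\in\mathbb R^{S\times n}$, let*
$$\Phi=\frac1{\eta_w}\sum_\nu a_\nu\|W_\nu-W^*_\nu\|^2+\frac1{\eta_z}\|z-a\circ b\|^2,\qquad f^*_\tau=(A_\tau\circ W^*X)^\top(a\circ b).$$
*Then every step of (1) satisfies*
$$\Phi_{\tau+1}-\Phi_\tau\le-2\langle g_\tau,f_\tau-f^*_\tau\rangle+\big(\eta_w\|X\|^2+\eta_z\|F_\tau\|^2\big)\|g_\tau\|^2.$$

*Proof.* Expand the squares. Since $A\circ WX=F$, the linear term from the first layer is $-2\langle g,F^\top(a\circ b)-f^*\rangle$. The linear term from the second layer is $-2\langle g,f-F^\top(a\circ b)\rangle$. The quadratic terms add up to at most $\eta_w\|J^\top g\|_F^2+\eta_z\|Fg\|^2$. ∎

#### 3.2.2 Proof of Theorem 1

Let $\Gamma$ be the set of neurons whose duplicate has the opposite feedback sign. This set is independent of $X$ and $G$, and with probability $1-o(1)$ it contains at least $S/8$ pairs. Apply (4) to one neuron from each pair. It follows that the system
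$$\sum_{\nu\in\Gamma}b_\nu(A_0)_{\nu j}\,U_\nu x_j=y_j\qquad(j\in[m])$$
is solvable. Let $U^*$ be its solution of least norm. It does not depend on $R$.

Let $M^2$ be the maximum of $\|U^*\|_F^2+\|G\|_F^2+9$ over $\|y\|\le\sqrt m$. Let $\rho_0>0$ be the least absolute value of an entry of $GX$. Assume
$$R>\max(1,2M/\rho_0),\qquad \eta\le1/(10mR^2M^2).$$
We apply Lemma 5 with
$$(a_\nu,W^*_\nu)=\begin{cases}(1,\ (W_0)_\nu+U^*_\nu)&\text{if }\nu\in\Gamma,\\ (R^{-2},\ 0)&\text{otherwise.}\end{cases}$$
Then $\eta\Phi_0\le M^2$.

Suppose that $\eta\Phi_\tau\le M^2$. Every neuron in $\Gamma$ is then within $2M<R\rho_0$ of its initial position, so it has its initial activations. The contributions of $W_0$ to $f^*_\tau$ cancel in pairs, and hence $f^*_\tau=y$. Also $\|W_\tau\|_F\le3RM$, so $\|F_\tau\|^2\le9mR^2M^2$. Lemma 5 now gives
$$\Phi_{\tau+1}\le\Phi_\tau-\|e_\tau\|^2.$$
By induction, $\sum_\tau\|e_\tau\|^2\le M^2/\eta$.

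If $S\ge C(m/n)\log m$, then (5) gives $\|U^*\|_F^2\le O(m)$. With probability $1-o(1)$ we also have $\|G\|_F^2\le O(nS)$ and $\rho_0\ge(mS)^{-2}$. This proves the quantitative statement. ∎

#### 3.2.3 Proof of Theorem 2

Consider the auxiliary network with hidden weights $G_1,\dots,G_{L-1}$. Let $D_l^j$ be the diagonal 0-1 matrix of its activations at layer $l$ on $x_j$. Split each layer into $q$ groups of nearly equal size.

If layer $l-1$ has nonzero output on $x_j$, the preactivations at layer $l$ are independent nondegenerate centered Gaussians. By a union bound we may therefore assume that:

- no preactivation is zero;
- every group has an active neuron on every example;
- every group of the first layer satisfies (4).

Put $\Psi_L^j=I_q$ and $\Psi_l^j=D_l^jC_{l+1}^\top\Psi_{l+1}^j$. We claim that, almost surely, the system
$$(\Psi_1^j)^\top U^*x_j=y_j\qquad(j\in[m]) \tag{9}$$
is solvable for all $y$. This amounts to the nonvanishing of a polynomial in $C_2,\dots,C_L$, so one witness suffices. Regard output $i$ as group $i$. Let an entry of $C_l$ be 1 if it joins groups with the same number, and 0 otherwise. Column $i$ of $\Psi_1^j$ is then a positive multiple of the activation vector of group $i$ on $x_j$. So (9) splits into $q$ systems, each solvable by (4).

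Let $U^*$ be the solution of (9) of least norm. It does not depend on $R$.

In every hidden layer, pass to the orthonormal coordinates
$$(h',h'')\mapsto(h^{\rm s},h^{\rm a})=\tfrac1{\sqrt2}(h'+h'',\ h'-h'').$$
We prove by induction on the step that the weights have the form
$$W^{(1)}=\begin{pmatrix}RG_1\\U_1\end{pmatrix},\qquad W^{(l)}=\begin{pmatrix}RG_l&0\\V_l&U_l\end{pmatrix},\qquad W^{(L)}=(V_L,\ U_L), \tag{10}$$
and that
$$\Phi=\|U_1-U^*\|_F^2+\sum_{l=2}^L\big(\|U_l-C_l\|_F^2+\|V_l\|_F^2\big)$$
does not increase. The form (10) holds initially. Below, $K$ denotes quantities that depend only on $X$ and the matrices $G_l,C_l$, and we take $R\ge1$. Since $\Phi\le\Phi_0\le K$, all $U_l$ and $V_l$ have norm at most $K$.

*Forward pass.* Fix an example and drop its index. Put $u_1=U_1x$, and $u_l=V_lh^{\rm s}_{l-1}+U_lh^{\rm a}_{l-1}$ for $l\ge2$. We show by induction on $l$ that both halves of layer $l$ have activations $D_l$.

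Suppose this holds below layer $l$. Then the symmetric part of the preactivation at layer $l$ is $R^l$ times that of the auxiliary network. The antisymmetric part is $u_l$, and $\|u_l\|\le KR^{l-1}$. For large $R$ the symmetric part determines all signs, which proves the claim. In particular, $h^{\rm a}_l=D_lu_l$ and $f(x)=u_L$.

*Backward pass.* In the new coordinates $B^{(l)}=\operatorname{diag}(0,C_l)$ and $B^{(L)}=(0,C_L)$. Hence $\delta_l=(0,\Psi_le)$ for $l<L$. So the step preserves (10), and this example contributes $\Psi_le$, times the transposed input of layer $l$, to the update of $(V_l,U_l)$.

For $l\ge2$ we have $\Psi_l^\top C_lh^{\rm a}_{l-1}=\Psi_{l-1}^\top u_{l-1}$. The contribution of the example to the linear term in the change of $\Phi$ is therefore $-2\eta$ times
$$\Big\langle e,\ \Psi_1^\top(u_1-U^*x)+\sum_{l=2}^L\big(\Psi_l^\top u_l-\Psi_{l-1}^\top u_{l-1}\big)\Big\rangle=\langle e,\ f(x)-\Psi_1^\top U^*x\rangle=\|e\|^2.$$

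The quadratic term is at most $\eta^2KR^{2L-2}\sum_j\|e_j\|^2$. For small $\eta$, every step thus decreases $\Phi$ by at least $\eta\sum_j\|e_j\|^2$. This completes the induction and shows that the losses are summable. ∎

#### 3.2.4 Proof of Theorem 3

The hypothesis implies $S\ge\widetilde\omega(m/n)$, so (5) gives $H\succeq\frac\lambda2I$. Apply Lemma 5 with
$$a=\mathbf 1,\qquad W^*=W_0+U^*,\qquad U^*=J_0^\top H^{-1}(y-v).$$
By (2), $J_0W^*=y$. By (7),
$$\eta_w\Phi_0\le M^2:=\|U^*\|_F^2+9m\le\widetilde O(m).$$
Activations may now change. We claim that
$$\eta_w\Phi_\tau\le2M^2\ \Longrightarrow\ \|f^*_\tau-y\|_1\le\widetilde O(\varepsilon_0m). \tag{11}$$

Let $U=W_\tau-W_0$ and $\rho_\nu=\|U_\nu\|+\|U^*_\nu\|$. Then $\sum_\nu\rho_\nu^2\le\widetilde O(m)$. Fix $\nu$, let $I$ be the set of examples on which its activation differs from the initial one, and let $k=|I|$.

For $j\in I$ we have $|(W_0)_\nu x_j|\le|U_\nu x_j|$. By (6), either $k\le\widetilde O(1)$, or half of these examples have $|(W_0)_\nu x_j|\ge\widetilde\Omega(k/m)$. In the second case (3) yields
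$$k^{3/2}/m\le\widetilde O\big(\rho_\nu(1+\sqrt{k/n})\big).$$
Thus $k\le\widetilde O(1+(m\rho_\nu)^{2/3})$ if $k\le n$, and $k\le\widetilde O(m\rho_\nu/\sqrt n)$ if $k>n$. In both cases
$$\sum_{j\in I}|W^*_\nu x_j|\le\sqrt k\,\|X^I\|\rho_\nu\le\widetilde O\big(\rho_\nu+m^{1/3}\rho_\nu^{4/3}+m\rho_\nu^2/n\big).$$
Now $f^*_\tau-y=(J_\tau-J_0)W^*$. Summing over $\nu$ and using Hölder's inequality, we get
$$\|f^*_\tau-y\|_1\le S^{-1/2}\,\widetilde O\big(\sqrt{mS}+mS^{1/3}+m^2/n\big),$$
which is (11).

Choose $\varepsilon_1$ with $\varepsilon_0\le\varepsilon_1\le\widetilde O(\varepsilon_0)$ such that the bound in (11) is at most $\varepsilon_1m$. Under the premise of (11) we have $\|F_\tau\|^2\le\widetilde O(m^2)$. Since $\|g_\tau\|_\infty\le1$, the quadratic term in Lemma 5 is at most $\varepsilon_1m$. Convexity gives $g_j(f_j-y_j)\ge\ell_j(f_j)$. Hence
$$\Phi_{\tau+1}-\Phi_\tau\le-2\sum_j\ell_j\big((f_\tau)_j\big)+3\varepsilon_1m.$$
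Let $T=\lfloor1/(\eta_w\varepsilon_1)\rfloor$. By induction, the premise of (11) holds for all $\tau\le T$. Summing over $\tau<T$ bounds the total loss by $M^2/\eta_w$, which proves the theorem. ∎

#### 3.2.5 Outline for Theorem 4

To reach zero loss we must control the activation changes on every single example. While the output is small, the hidden layer accumulates the labels, and $F$ acquires a large rank-one component with left singular vector close to $b$. The output weights then grow along $b$. After that, FA behaves like gradient descent. The full proof is in Appendix D.

## 4 Conclusion

On random data, replacing the transposed weights by random ones costs at most a constant factor in width, once $m\ge n\log m$. We have proved this only for large duplicated initializations. Beyond one hidden layer we also need mirrored feedback. Polynomial running time is established only for one hidden layer, at the price of a logarithmic factor in the width.

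For independent initialization our bounds are not known to be optimal. It would be interesting to prove exact convergence there with $\widetilde O(m/n)$ neurons. It would also be interesting to prove any convergence result for narrow deep networks whose forward and feedback weights are all independent.

## Appendix A. Routine quasirandom properties

**Property (3).** The first bound follows from concentration on the sphere. By [Ver12, Theorem 5.39], a fixed $I$ satisfies
$$\sqrt n\,\|X^I\|\le O\big(\sqrt{|I|}+\sqrt n\big)+t$$
except with probability $2e^{-\Omega(t^2)}$. For $I=[m]$, take $t=\sqrt m$. For general $I$, take $t=\sqrt{|I|}\log m$ and use a union bound over the at most $m^{|I|}$ sets of each size, as in [Raz22].

**Property (6).** Given $X$, a column of $W_0X$ consists of independent standard Gaussians. With probability $1-o(1)$ all rows of $W_0$ have norm at least $\sqrt n/2$. Given such a $W_0$, a row of $W_0X$ consists of independent variables with density $O(1)$. In both cases, apply the Chernoff bound to the dyadic values of $\rho$ in $[1/m,1]$. The other values follow by monotonicity.

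**Property (7).** The first three bounds follow from Gaussian tails and Hoeffding's inequality in $b$. For the last one, fix $X$ and unit vectors $p,p'$. Then $p^\top(F_0-\mu\mathbf 1\mathbf 1^\top)p'$ is a centered $\|X\|$-Lipschitz function of $W_0$. Apply Gaussian concentration and a union bound over $1/4$-nets of sizes $9^S$ and $9^m$.

## Appendix B. The kernel at initialization

Fix $X$ satisfying (3). For a standard Gaussian vector $w$, let $\chi=\sigma'(X^\top w)$. Then
$$\Sigma:=\mathbf E\chi\chi^\top=\tfrac14\mathbf 1\mathbf 1^\top+\tfrac1{2\pi}\arcsin(X^\top X), \tag{12}$$
where $\arcsin$ acts entrywise.

We use the Hadamard power argument of [OS20, NMM21]. The odd Taylor coefficients of $\arcsin$ are positive, and all entrywise powers of $X^\top X$ are positive semidefinite. For a fixed odd exponent greater than $2C_0$, the off-diagonal entries in each row of the power have absolute sum $o(1)$. Hence $\Sigma\succeq\lambda I$ for a constant $\lambda>0$.

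By Schur's theorem,
$$\bar H:=\mathbf EH_\nu=\Sigma\circ X^\top X\succeq\lambda I.$$
Since $\|H_\nu\|\le\|X\|^2\le O(m/n)$, the matrix Chernoff bound gives (5).

For (4), let $A$ be the $k\times m$ activation matrix of $\Gamma$. We first show that, except with probability $e^{-\Omega(k)}$,
$$|I|\le n\cdot\operatorname{rank}(A^I)\quad\text{for all }I\subseteq[m]. \tag{13}$$

Let $r\le2m/n$. Call a set $I'$ of $2r$ columns *deficient* if $\operatorname{rank}(A^{I'})<r$. The squared distance from $\chi_{I'}$ to a subspace of dimension less than $r$ has mean at least $\lambda r$, and it never exceeds $2r$. So while the rank is below $r$, each new row increases it with probability at least $\lambda/2$. Since $r\le\lambda k/4$, a fixed set is deficient with probability at most $e^{-\lambda k/16}$.

Suppose that (13) fails for a set $I$ of rank $r-1$. If $r=1$, then $A$ has a zero column, which has probability at most $m2^{-k}$. If $r\ge2$, then $|I|\ge nr/2\ge2r$, and all $2r$-subsets of $I$ are deficient. The fraction of deficient sets is then at least
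$$\binom{|I|}{2r}\Big/\binom m{2r}\ge\Big(\frac{nr}{2em}\Big)^{2r}\ge e^{-4m/n}.$$
By Markov's inequality this has probability at most $e^{4m/n-\lambda k/16}$. Summing over $r$ proves (13).

It remains to pass from (13) to generic data; compare [SH17, KMTM23]. By the matroid partition theorem, the columns of $A$ split into $n$ independent families. Replace $x_j$ by the $i$th basis vector whenever $j$ lies in family $i$. For this choice of data, $(A^\top A)\circ(X^\top X)$ is block diagonal and nonsingular.

The determinant of this matrix is therefore a nonzero polynomial in $X$, homogeneous in each column. There are finitely many 0-1 matrices $A$ satisfying (13), so almost surely none of these polynomials vanishes at our $X$. Since $\sum_{\nu\in\Gamma}H_\nu=(A^\top A)\circ(X^\top X)$, this proves (4).

## Appendix C. Smoothed labels are spread out

The bound on $\|\Pi y\|$ follows from Hoeffding's inequality. We prove (8).

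Let $\widetilde H_\nu=H_\nu-\bar H$. We first show that
$$\Big\|\sum_\nu p_\nu\widetilde H_\nu\Big\|_F^2\lesssim m\|p\|^2\quad\text{for all }p\in\mathbb R^S. \tag{14}$$

Given $X$, the matrices $\widetilde H_\nu$ are independent centered vectors in $\mathbb R^{m^2}$. Their squared norms are at most $\|X^\top X\|_F^2\lesssim m$. By the matrix Chernoff bound, it suffices to show that their covariance has norm $\lesssim1$.

Take a symmetric $Y$ with $\|Y\|_F=1$. Let $Y'$ be the off-diagonal part of $Y\circ X^\top X$. By (3), $\|Y'\|_F^2\le\widetilde O(1/n)$. Put $\widetilde\chi=\chi-\frac12\mathbf 1$. Up to an additive constant, $\langle Y,H_\nu\rangle$ is distributed as
$$(\mathbf 1+\widetilde\chi)^\top Y'\widetilde\chi+\sum_jY_{jj}\widetilde\chi_j.$$
By (12) and Schur's theorem, $\|\mathbf E\widetilde\chi\widetilde\chi^\top\|\le\|X\|^2$. The variance is therefore $O\big((m\|Y'\|_F^2+1)\|X\|^2\big)\lesssim1$. This proves (14).

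Now fix $X$, $W_0$ and $s$. Both choices of $\xi$ have the form $V\zeta$, where $\zeta$ is a uniform sign vector and $V$ is a fixed matrix with $\|V\|\lesssim1$. For $E_sy$ this is immediate. For the other choice, use
$$E_sv=E_s(F_0-\mu\mathbf 1\mathbf 1^\top)^\top b$$
together with (7) and $\sqrt{m/S}\le\Lambda$.

Each entry of $(J_0^\top\xi)X$ is, up to sign, $S^{-1/2}$ times a fixed linear form in $\zeta$ of norm $\lesssim1$. Hoeffding's inequality gives the first bound in (8).

Row $\nu$ of $A_0\circ(J_0^\top\xi)X$ is $b_\nu(H_\nu\xi)^\top$. So this matrix equals $b(\bar H\xi)^\top+\operatorname{diag}(b)Q$, where $Q$ has rows $(\widetilde H_\nu V\zeta)^\top$. The projection $P$ annihilates the first term. The matrix $Q$ is a Rademacher series, and
$$\|\mathbf EQ^\top Q\|=\Big\|\sum_\nu\widetilde H_\nu VV^\top\widetilde H_\nu\Big\|\lesssim m,\qquad p^\top(\mathbf EQQ^\top)p=\Big\|\sum_\nu p_\nu\widetilde H_\nu V\Big\|_F^2\lesssim m\|p\|^2.$$
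Hence $\|\operatorname{diag}(b)Q\|\lesssim\sqrt{m/S}\le\Lambda$, which is the second bound.

For fixed $s$, both bounds fail with probability $m^{-\omega(1)}$. Both quantities are $\operatorname{poly}(m)$-Lipschitz in $s$. A union bound over a polynomially fine grid in $[0,m]$ completes the proof.

## Appendix D. Exact convergence from independent initialization

We prove Theorem 4. We take $c$ small compared with $\varepsilon$; this is used finitely many times. Note that $\varepsilon\le1/6$, that $\gamma=1/(m\Lambda^3)$, and that $H\succeq\frac\lambda2I$. Set
$$T=m^{3c}\Lambda,\qquad \theta=m^{-\varepsilon/8},\qquad d=m^{5/12}=\sqrt m/\Lambda=\Lambda m^{1/3}.$$
Then $(d/\theta)^2\le S\theta^6$. Along a solution, define
$$U_t=W_t-W_0,\qquad \beta_t=\langle b,z_t\rangle,\qquad z_t^\perp=Pz_t,\qquad h_t=F_t^\top b,$$
$$\xi_t=-\int_0^te_s\,ds,\qquad \alpha_t=\int_0^t\beta_s^+\,ds.$$
The reference trajectory, and the deviation from it, are
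$$\bar\xi_t=\int_0^tE_{\alpha_t-\alpha_s}(y-\beta_s^+v)\,ds,\qquad \Delta_t=U_t-J_0^\top\bar\xi_t.$$
Thus $\Pi\bar\xi_t=\bar\xi_t$, and
$$\frac d{dt}\bar\xi_t=\Pi\big(y-\beta_t^+(v+H\bar\xi_t)\big). \tag{15}$$

Consider the maximal initial subinterval of $[0,T]$ on which
$$\|\Delta_t\|_F\le d/\theta,\qquad \|e_t\|\le2\sqrt m. \tag{16}$$
Steps 1–6 take place in this interval. They improve both inequalities strictly, which shows that the interval is all of $[0,T]$.

**Step 1: crude bounds.** By (16), $\|U_t\|_F\lesssim\Lambda\sqrt m$. Since $\sigma$ is 1-Lipschitz and $\dot\beta=-\gamma\langle h,e\rangle$, we obtain
$$\|h_t\|\le\|v\|+\|X\|\,\|U_t\|_F\lesssim\Lambda\sqrt m,\qquad |\beta_t|\lesssim1/\Lambda,\qquad \alpha_t\lesssim1. \tag{17}$$
So $\bar\xi_t$ is a mixture of the vectors in (8), with total absolute weight $t+\Lambda\alpha_t\lesssim\Lambda$. Writing $\phi=\|(J_0^\top\bar\xi_t)X\|_\infty$, we get
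$$\phi\lesssim\Lambda S^{-1/2}\le m^{-1/3},\qquad \|H\bar\xi_t\|_\infty\le\sqrt S\,\phi\lesssim\Lambda,\qquad \big\|P\big(A_0\circ(J_0^\top\bar\xi_t)X\big)\big\|\lesssim\Lambda^2. \tag{18}$$

**Step 2: activation changes.** Let $\mathcal D$ be the support of $A_t-A_0$, and let $\mathcal D^j$ be its part in column $j$. On $\mathcal D$, the entries of $W_0X$ and of $W_tX$ are bounded in absolute value by those of $U_tX$. These in turn are at most $\phi+|(\Delta_tX)_{\nu j}|$. By (6), for every $\rho>0$,
$$|\mathcal D^j|\le\widetilde O\big(S(\phi+\rho)+1\big)+\|\Delta_tx_j\|^2/\rho^2.$$
Take $\rho=\theta^2$ for a single column. Take $\rho=m^{-1/3}$ for the sum over all columns. This gives
$$\max_j|\mathcal D^j|\lesssim S\theta^2,\qquad |\mathcal D|\lesssim Sm^{2/3}.$$
For every $p\in\mathbb R^m$ we have $\|(J_t-J_0)^\top p\|_F^2\le\|X\|^2S^{-1}\sum_j|\mathcal D^j|p_j^2$. Consequently,
$$\|J_t-J_0\|\lesssim\theta,\qquad \|(J_t-J_0)^\top p\|_F\lesssim m^{1/3}\|p\|_\infty. \tag{19}$$

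Let $Z$ be either $(A_t-A_0)\circ W_tX$ or $(A_t-A_0)\circ W_0X$. Then
$$|(Z^\top b)_j|\le\phi|\mathcal D^j|^{1/2}+(|\mathcal D^j|/S)^{1/2}\|\Delta_tx_j\|.$$
Since $\phi|\mathcal D|^{1/2}\lesssim d$, it follows that
$$\|Z^\top b\|\lesssim d,\qquad \|Z\|_F\le\phi|\mathcal D|^{1/2}+\|\Delta_tX\|_F\lesssim\sqrt m.$$

With the second choice of $Z$, this gives $\|J_tW_0\|=\|v+Z^\top b\|\lesssim\sqrt m$. With the first choice, $F_t=F_0+A_0\circ U_tX+Z$. Together with (7) and (18), this yields
$$\|h_t-v-J_0U_t\|\lesssim d,\qquad PF_t=\mu(P\mathbf 1)\mathbf 1^\top+N_t\quad\text{with }\|N_t\|\lesssim\sqrt m. \tag{20}$$

**Step 3: the output weights.** By (2),
$$\frac d{dt}\Big(\beta_t-\frac\gamma2\|U_t\|_F^2\Big)=-\gamma\langle J_tW_0,e_t\rangle.$$
This is a form of the conservation law of [RK24]. It implies
$$\Big|\beta_t-\frac\gamma2\|U_t\|_F^2\Big|\lesssim\gamma mt\lesssim\Lambda^{-2}. \tag{21}$$

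Integrating $\dot z^\perp=-\gamma PFe$ and using (20), we get
$$z_t^\perp=\gamma\mu\langle\mathbf 1,\xi_t\rangle P\mathbf 1+z'_t,\qquad \|z'_t\|\lesssim\Lambda^{-2}. \tag{22}$$
By (7), $\|P\mathbf 1\|^2\ge S/2$. Let $\zeta=\langle z_t^\perp,P\mathbf 1\rangle/\|P\mathbf 1\|$, so that $\|z_t^\perp\|\le|\zeta|+\|z'_t\|$. The output of the network is
$$f_t=\beta_th_t+\mu\|P\mathbf 1\|\,\zeta\,\mathbf 1+N_t^\top z_t^\perp. \tag{23}$$
By (16) and (17), this forces $\sqrt{mS}\,|\zeta|\lesssim\sqrt m\,(1+|\zeta|)$. Hence $|\zeta|\lesssim S^{-1/2}\le\Lambda^{-2}$. Returning to (22), we conclude that
$$\|z_t^\perp\|\lesssim\Lambda^{-2},\qquad \|\xi_t-\Pi\xi_t\|\lesssim\frac{\Lambda^{-2}}{\gamma\sqrt{mS}}\le d. \tag{24}$$

**Step 4: the loss.** An absolutely continuous function has zero derivative almost everywhere on its zero set. So $\dot F=A\circ\dot WX$ almost everywhere, and
$$\frac12\frac d{dt}\|e\|^2=-\gamma\|Fe\|^2-\beta\|J^\top e\|_F^2-\sum_\nu z^\perp_\nu b_\nu\Big\|\sum_jA_{\nu j}e_jx_j\Big\|^2.$$
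By (19), $\|J_t^\top e\|_F^2\ge\frac\lambda4\|e\|^2$. Therefore
$$\frac12\frac d{dt}\|e\|^2\le-\Big(\frac\lambda4\beta^+-\|X\|^2\big(\beta^-+\|z^\perp\|\big)\Big)\|e\|^2. \tag{25}$$
By (21) and (24), $\beta^-+\|z^\perp\|\lesssim\Lambda^{-2}$. Since $\|e_0\|=\sqrt m$, we get
$$\|e_t\|\le\sqrt m\,\exp\big(m^{O(c)}/\Lambda-\lambda\alpha_t/4\big). \tag{26}$$
This improves the second inequality in (16).

**Step 5: alignment emerges.** Let $\kappa=\|X\|^2$, so that $1\le\kappa\le O(m^c)$. We claim that
$$\|U_t\|_F\ge\Omega\big(\sqrt m\,\min(t,\Lambda/\sqrt\kappa)\big)-\widetilde O(\sqrt m). \tag{27}$$

First suppose that $\alpha_t\le1/\kappa$. Since $\|H\|\le\kappa$, we have $E_{\alpha_t-\alpha_s}\succeq e^{-1}\Pi$ for all $s\le t$. Taking the inner product of $\bar\xi_t$ with $y$ gives $\|\bar\xi_t\|\ge t\sqrt m/3-\|v\|$. Now (27) follows from
$$\|U_t\|_F\ge\sqrt{\lambda/2}\,\|\bar\xi_t\|-\|\Delta_t\|_F.$$

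Next suppose that $\alpha_t>1/\kappa$. By (26),
$$\|\Pi f_t\|\ge\|\Pi y\|-\|e_t\|\ge\Omega(\sqrt m/\kappa).$$
On the other hand, (17), (21), (23) and (24) give
$$\|\Pi f_t\|\le\frac\gamma2\sqrt\kappa\,\|U_t\|_F^3+m^{O(c)}\sqrt m/\Lambda.$$
Hence $\|U_t\|_F\ge\Omega(\Lambda\sqrt{m/\kappa})$, and (27) holds in this case too.

If $\beta_t<0$, then (21) gives $\|U_t\|_F^2\lesssim mt$. By (27), this is possible only when $t\lesssim1$. Applying (21) and (27) once more, we obtain
$$\beta_t^-\lesssim\Lambda^{-3}\ \text{ for all }t,\qquad \beta_t\ge m^{-2c}/\Lambda\ \text{ for }t\ge\Lambda. \tag{28}$$

**Step 6: the deviation stays small.** Combining (17), (20), (23), (24) and (28), we get
$$\Pi e_t=\Pi\big(\beta_t^+(v+J_0U_t)-y\big)+r_t,\qquad \|r_t\|\lesssim d/\Lambda. \tag{29}$$
Substitute $J_0U_t=H\bar\xi_t+J_0\Delta_t$. This splits the error as $e_t=\bar e_t+e'_t$, where
$$\bar e_t=(I-\Pi)e_t+\Pi\big(\beta_t^+(v+H\bar\xi_t)-y\big),\qquad e'_t=\beta_t^+\Pi J_0\Delta_t+r_t.$$
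By (7) and (16)–(18), we have $\|\bar e_t\|_\infty\lesssim1$ and $\|e'_t\|\lesssim d/(\theta\Lambda)$.

Put
$$U'_t=U_t-J_0^\top\xi_t=-\int_0^t(J_s-J_0)^\top e_s\,ds.$$
Apply the second bound of (19) to $\bar e_s$ and the first to $e'_s$. This gives
$$\|U'_t\|_F\lesssim\Lambda\big(m^{1/3}+d/\Lambda\big)\lesssim d.$$

Now substitute $J_0U_t=H\xi_t+J_0U'_t$ in (29), and compare with (15):
$$\frac d{dt}(\Pi\xi_t-\bar\xi_t)=-\beta_t^+\Pi H\Pi(\Pi\xi_t-\bar\xi_t)-\Big[r_t+\beta_t^+\Pi\big(H(\xi_t-\Pi\xi_t)+J_0U'_t\big)\Big].$$
The matrix $\beta_t^+\Pi H\Pi$ is positive semidefinite. By (17), (24) and the bound on $U'_t$, the bracket has norm $\lesssim d/\Lambda$. Hence $\|\Pi\xi_t-\bar\xi_t\|\lesssim d$, and so
$$\|\Delta_t\|_F=\|U'_t+J_0^\top(\xi_t-\bar\xi_t)\|_F\lesssim d.$$
For small $c$ this is less than $d/(2\theta)$, which improves the first inequality in (16). All the estimates above therefore hold on $[0,T]$.

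**Step 7: after time $T$.** By (28), $\alpha_T\ge m^c/2$. So (26) gives $\|e_T\|\le\exp(-m^{c/2})$.

Consider the maximal interval after $T$ on which $\|W_t-W_T\|_F$ and $\|z_t-z_T\|$ are at most $1/m$. On this interval, Step 2 applies with $\bar\xi_T$ in place of $\bar\xi_t$, so $\|J_t-J_0\|\lesssim\theta$. We also have $\|z_t^\perp\|\lesssim\Lambda^{-2}$ and $\beta_t\ge m^{-2c}/(2\Lambda)$. Thus (25) remains valid and gives
$$\|e_t\|\le\|e_T\|\exp(-(t-T)/m).$$

Both $\|\dot W\|_F$ and $\|\dot z\|$ are at most $m\|e\|$. Each layer therefore moves by at most $m^2\|e_T\|=o(1/m)$, so the interval is unbounded. The weights converge exponentially fast, and the limit has zero loss.

Finally, for all $t\ge\Lambda$ the tangent of the angle between $z_t$ and $b$ is $\|z_t^\perp\|/\beta_t\lesssim1/\Lambda$. For small $c$ this is at most $m^{-1/13}$. ∎
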